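\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}

\title{Pareto Optimal Global Optimization of Multivariate Functions with Unknown Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the achievable cumulative regret of noiseless global optimization on $[0,1]^n$ when the regularity of the objective is unknown. Our deterministic algorithm takes a regret budget in place of a Lipschitz constant. For every competing algorithm, randomized or not, one budget sequence matches the competitor's regret up to constants at all horizons and on a whole scale of classes simultaneously. This scale includes the H\"older balls of all radii $L\geq1$ and all exponents up to any prescribed order, and no logarithmic factor is lost. In particular, regret $O(T^\theta)$ on linear functions forces regret $\Omega(T^{1-\theta\beta/(n-\beta)})$ on $\beta$-H\"older functions with $\beta<n$, and a single algorithm attains this trade-off for all $\beta$. We also show that not knowing the Lipschitz constant $L$ changes the optimal average regret from $L\sqrt n\,T^{-1/n}$ to $L\sqrt n\,T^{-1/(n+1)}$. Finally, we prove that DIRECT, the standard method for unknown $L$, has worst-case simple regret of exact order $LT^{-1/(2n)}$.
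\end{abstract}

\section{Introduction}

Global optimization seeks the minimum of an unknown, possibly non-convex function from its evaluations alone. The problem arises in parameter tuning and engineering design, where each evaluation is a training run, a simulation or an experiment \cite{rios}. Any finite-time guarantee needs some regularity of the objective. The classical choice is Lipschitz continuity, which underlies the algorithm of Piyavskii and Shubert \cite{piyavskii,shubert} and its many variants \cite{hansen}.

The regularity of a black box is seldom known, and much work has gone into methods that do without it. The best known is DIRECT \cite{direct,direct25}. It converges because its queries become dense, but we are not aware of a tight rate for it. Later methods with finite-time guarantees include SOO \cite{munos}, AdaLIPO \cite{malherbe} and SequOOL \cite{bartlett}. These guarantees concern the simple regret, which charges only the best query.

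The cumulative regret charges every query, and it is well understood when the regularity is known. Gokcesu and Gokcesu \cite{gg22} obtained the minimax order $L\sqrt n\,T^{1-1/n}$ for $L$-Lipschitz functions of $n$ variables. Ozaki and Liu \cite{ozaki} proved the same bound for the Piyavskii--Shubert algorithm, including bounded regret for $n=1$. For balls in Mat\'ern spaces, Iwazaki \cite{iwazaki} attained the rates conjectured in \cite{vakili} up to logarithmic factors, and Liu \cite{liu} proved bounded regret at the critical smoothness $\nu=n$.

Less is known without this knowledge. In \cite{gg23}, a Lipschitz method is tuned to a guessed H\"older exponent. Its bound is optimal when the guess is right, and becomes linear on rougher functions when the guess is $1$. For noisy evaluations, adaptation is studied in \cite{bsy,locatelli,hadiji,lws}: Locatelli and Carpentier showed that it has a price, and Hadiji found the admissible exponents. Those exponents reflect the cost of averaging out the noise and do not describe exact evaluations.

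We settle the question for exact evaluations. The results are as follows.
\begin{itemize}
\item An algorithm with budget $B$ has regret $O(B+T\epsilon_f(B))$ on every continuous $f$ of bounded range, where $\epsilon_f(B)$ measures how far $f$ is from having $n$ derivatives of size $B$ (Theorem~\ref{thm:upper}).
\item For every algorithm there is a budget sequence with which ours is as good, up to constants, on all regularity classes and at all horizons at once (Theorem~\ref{thm:main}). This is the main result. It gives the whole Pareto frontier and the minimax regret of each class, without logarithmic factors.
\item An unknown Lipschitz constant costs exactly one dimension (Theorem~\ref{thm:lip}). The price of an unknown exponent is paid even on a single fixed function (Theorem~\ref{thm:fixed}).
\item DIRECT needs order $\epsilon^{-2n}$ evaluations in the worst case to reach accuracy $\epsilon$, which is the square of the optimal number (Theorem~\ref{thm:direct}).
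\end{itemize}

The algorithm acts as if the objective had exactly $n$ derivatives, whatever its true smoothness. Several of its ingredients are borrowed. Selection rules based on the volume of a box appear in \cite{calvin}, and elimination is known to tolerate misspecification \cite{lsw}. Our interpolation points follow the greedy rule of the empirical interpolation method \cite{eim}. The idea of removing a logarithm through the nonnegativity of the gap and local polynomial approximation is from \cite{liu}. Our lower bounds hide a well where the algorithm cannot afford to look, as in \cite{locatelli,hadiji}.

\section{Preliminaries}

\subsection{Problem definition}

Let $\Omega=[0,1]^n$ and let $f:\Omega\to\mathbb R$ be continuous, with a minimizer $x_*$ and minimum $f_*$. We call $\Delta(x)=f(x)-f_*$ the gap of $x$ and write $\osc f=\max\Delta$. An algorithm chooses each query $x_t\in\Omega$ from the earlier evaluations and, possibly, a random seed. Its cumulative and average regrets are
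\begin{align*}
R_T(f)=\mathbb E\sum_{t=1}^T\Delta(x_t),\qquad r_T(f)=R_T(f)/T.
\end{align*}
Its simple regret is $\min_{t\leq T}\Delta(x_t)$. For a class $\cF$, we write $R_T(\cF)=\sup_{f\in\cF}R_T(f)$.

Let $\cQ_0=\{\Omega\}$, and obtain $\cQ_{j+1}$ by halving each member of $\cQ_j$ along coordinate $(j\bmod n)+1$. The members of $\cQ_j$ are closed and are called the boxes of level $j$. They have volume $|Q|=2^{-j}$, and their sides are within a factor $2$ of $2^{-j/n}$. Any two boxes are nested or have disjoint interiors.

Fix an integer $d\geq0$. Let $\cP$ be the space of polynomials of degree at most $d$, let $m=\dim\cP$, and put
\begin{align*}
E(f,Q)=\min_{p\in\cP}\max_{x\in Q}|f(x)-p(x)|.
\end{align*}

\begin{definition}\label{def:res}
For $B>0$, the residual $\epsilon_f(B)$ is the least $\epsilon\geq0$ such that
\begin{align*}
E(f,Q)\leq\max\{B|Q|,\epsilon\}\quad\text{for every box }Q.
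\end{align*}
\end{definition}

The residual is nonincreasing in $B$. If $d\geq n-1$ and $f$ has $n$ bounded derivatives, it vanishes for large $B$.

The next definition covers the usual isotropic smoothness classes. It asks that a class which allows a certain error on a box also contains a well of comparable depth in that box. Let $g_a(x)=a\,x(1)$, where $x(1)$ is the first coordinate of $x$.

\begin{definition}\label{def:class}
Let $0<\kappa\leq1$ and let $\omega=(\omega_j)_{j\geq0}$ take values in $[0,1]$. A set $\cF$ of continuous functions with $|f|\leq1$ is a $\kappa$-class with modulus $\omega$ if the following hold.
\begin{itemize}
\item[(a)] $E(f,Q)\leq\omega_j$ for all $f\in\cF$ and $Q\in\cQ_j$.
\item[(b)] $g_a\in\cF$ for $0\leq a\leq\kappa$.
\item[(c)] For each $Q\in\cQ_j$ and $0\leq a\leq\kappa\omega_j$, some $f\in\cF$ equals $g_a$ outside the interior of $Q$ and has $f_*\leq-a$.
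\end{itemize}
Its residual is $\epsilon_\omega(B)=\sup\{\omega_j:\omega_j>B2^{-j}\}$, with $\sup\emptyset=0$.
\end{definition}

Since $\omega_j\leq\max\{B2^{-j},\epsilon_\omega(B)\}$, we have $\epsilon_f\leq\epsilon_\omega$ for every $f\in\cF$.

Our main examples are the \emph{balls of smoothness $\beta$}. They have the form $\{f:|f|\leq1,\ \norm f_X\leq L\}$ with $L\geq1$, where $X$ is one of the following spaces.
\begin{itemize}
\item The H\"older space $C^\beta$ with $0<\beta\leq d+1$. For integer $\beta$, this means that the derivatives of order $\beta-1$ are Lipschitz.
\item The Sobolev space $W^s_p$ with $1<p<\infty$ and $0<\beta=s-n/p<d+1$. The case $p=2$ is the Mat\'ern space with $\nu=\beta$.
\end{itemize}
Each such ball is a $\kappa$-class with
\begin{align}
\omega_j=\min\{1,CL2^{-j\beta/n}\}.\label{eq:ball}
\end{align}
For $C^\beta$, property (a) is Taylor's theorem. For $W^s_p$, it follows from the embedding into the H\"older--Zygmund space of order $\beta$, whose unit ball has polynomial approximation error $O(h^\beta)$ on boxes of diameter $h$ \cite{triebel}.

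For (c), take $f=g_a-2a\varphi_Q$, where $0\leq\varphi_Q\leq1$ is a fixed smooth bump of height $1$, rescaled to be supported inside $Q$. Then $\norm f_X\leq C'a2^{j\beta/n}\leq CC'\kappa L$, so (c) holds for small $\kappa$, as does (b). The constant $\kappa$ does not depend on $L$. For H\"older balls it depends only on $n$ and $d$.

\subsection{Known Regularity vs Unknown Regularity}

Grid search has the optimal worst-case simple regret without using $L$. For the average regret, the knowledge of $L$ matters. The optimal order with known $L$ is $L\sqrt n\,T^{-1/n}$ \cite{gg22,ozaki}, and the next result gives its counterpart for unknown $L$. We write $\Lip(f)$ for the Euclidean Lipschitz constant of $f$.

\begin{theorem}\label{thm:lip}
Let $u_T$ be the infimum of the numbers $u>0$ such that some algorithm has $r_T(f)\leq u\sqrt n\Lip(f)$ for every Lipschitz $f$. For all $n$ and $T$,
\begin{align*}
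\tfrac1{70}\,T^{-\frac1{n+1}}\leq u_T\leq2\,T^{-\frac1{n+1}}.
\end{align*}
\begin{proof}
Let $k=\lfloor T^{1/(n+1)}\rfloor$. Divide $\Omega$ into $k^n$ equal cubes, query their centers, and then repeat the best center. The average regret is at most $\sqrt n\Lip(f)\,(k^n/T+1/(2k))$, which gives the upper bound.

Now let an algorithm have the guarantee with $u$, and run it on $g(x)=\norm x$. The expected number of queries with $\norm x\geq\sqrt n/4$ is at most $4uT$. Put $N=\lceil8uT\rceil$ and $\rho=\sqrt n\,N^{-1/n}/17$.

A ball of radius $2\rho$ has volume at most $(2\rho\sqrt{2\pi e/n})^n\leq2^{-n}/N$. Hence a maximal $2\rho$-separated subset of $[1/2,1]^n$ has at least $N$ points. The open balls of radius $\rho$ around them are disjoint and lie in $\{\norm x\geq\sqrt n/4\}$. One of them, with center $z$, therefore receives none of the $T$ queries with probability at least $1/2$. Let
\begin{align*}
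f(x)=g(x)-2\sqrt n\,(1-\norm{x-z}/\rho)_+.
\end{align*}
Then $f_*\leq-\sqrt n$ and $\Lip(f)\leq35N^{1/n}$. With the same seed, the runs on $f$ and $g$ coincide as long as the ball is not queried. Thus $r_T(f)\geq\sqrt n/2$, which forces $70uN^{1/n}\geq1$.

If $N=1$, then $u\geq1/70$. Otherwise $N\leq16uT$, and so $u^{n+1}\geq70^{-n}/(16T)$. Both cases give the lower bound.
\end{proof}
\end{theorem}

A smaller regret on easy functions must therefore be paid for on hard ones. In the next two sections we find all optimal ways of making this trade.

\section{The Algorithm}

The algorithm takes a budget $B>0$. Put $\delta_j=B2^{-j}$ and $\Lambda=2^m$. At level $j$, it holds a collection of cells. A cell consists of a box $Q\in\cQ_j$, a nonempty compact set $S\subseteq Q$ of candidates, and an ordered list $(y_1,p_1),\ldots,(y_k,p_k)$. Here each $y_i\in Q$ is an earlier query and $p_i\in\cP$.

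\begin{enumerate}
\item Start at level $j=0$ with one cell, which has $Q=S=\Omega$ and an empty list.
\item \label{s:fill} In each cell, while some $p\in\cP$ vanishes at all listed points but not on all of $S$, query a maximizer $y$ of $|p|$ on $S$ and append $(y,p/p(y))$ to the list.
\item In each cell, form the interpolant $If=\sum_ic_ip_i$, where
\begin{align*}
c_i=f(y_i)-\sum_{l<i}c_lp_l(y_i).
\end{align*}
\item \label{s:min} Let $\mu_j$ be the least value of $If$ on $S$ over all cells. Query a candidate that attains it, without adding it to any list.
\item \label{s:elim} In each cell, replace $S$ by $\{x\in S:If(x)\leq\mu_j+2\Lambda\delta_j\}$.
\item \label{s:split} Halve each box. A half $Q'\in\cQ_{j+1}$ that meets $S$ becomes a cell with candidates $S\cap Q'$. It inherits the pairs with $y_i\in Q'$, in their order. Increase $j$ and return to Step~\ref{s:fill}.
\end{enumerate}

\begin{remark}
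The point queried in Step~\ref{s:min} survives Step~\ref{s:elim}. Hence there is always a cell, and each level makes a query. The horizon is not an input.
\end{remark}

\begin{remark}
For $d=0$, each cell holds one evaluation, and a box is discarded when this value exceeds the least value held by more than $4B|Q|$. For $d=1$, the optimizations are linear programs. For larger $d$, they are polynomial programs in $n$ variables, which we assume are solved exactly.
\end{remark}

\begin{remark}
The degree $d$ is not an assumption on $f$. It only caps the smoothness that is exploited. The choice $d=n$ covers every growth rate in $T$, since the minimax regret is already bounded at smoothness $n$. Our constants are absolute for $d=0$, but grow quickly with $n$ and $d$ otherwise.
\end{remark}

The budget may also grow with time. In that case, we raise it as well whenever the evaluations reveal that a large regret has already been incurred.

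\begin{definition}\label{def:any}
Let $1\leq B_1\leq B_2\leq\cdots$ be a budget sequence, and let $C_0$ be the constant in \eqref{eq:base} below. Put
\begin{align*}
\hat R_t=\sum_{\tau\leq t}f(x_\tau)-t\min_{\tau\leq t}f(x_\tau),\qquad
D_t=\max\Big\{B_t,\frac{\hat R_t}{24C_0}\Big\}.
\end{align*}
The restarted algorithm begins with budget $2B_1$. After each time $t\in\{1,2,4,\ldots\}$, if $D_t$ exceeds the current budget, it begins a fresh run with budget $2D_t$.
\end{definition}

The next lemma shows that the interpolation stays stable although its points are inherited from larger boxes.

\begin{lemma}\label{lem:interp}
A list never has more than $m$ entries. After Step~\ref{s:fill}, every cell satisfies
\begin{align*}
|f(x)-If(x)|\leq\Lambda E(f,Q)\quad\text{for all }x\in S.
\end{align*}
\begin{proof}
Every list satisfies
\begin{align*}
p_i(y_i)=1,\qquad p_i(y_l)=0\ \text{ for }l<i,\qquad
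|p_i|\leq1\ \text{ on }S\cup\{y_1,\ldots,y_k\}.
\end{align*}
These properties are preserved when Step~\ref{s:fill} appends a pair, when $S$ shrinks, and when pairs are deleted. The matrix $(p_i(y_l))$ is triangular with unit diagonal. Hence the $p_i$ are linearly independent, $k\leq m$, and $Ih$ agrees with $h$ at the listed points for every function $h$.

If $|h|\leq1$ on $Q$, induction gives $|c_i|\leq2^{i-1}$ for the coefficients of $Ih$. Thus $|Ih|\leq2^m-1$ on $S$.

For $p\in\cP$, the polynomial $p-Ip$ vanishes at the listed points. Since Step~\ref{s:fill} has ended, it vanishes on $S$. Therefore $f-If=(f-p)-I(f-p)$ on $S$. Taking for $p$ a best approximation of $f$ on $Q$ gives the result.
\end{proof}
\end{lemma}

\section{Cumulative Regret analysis}

Fix $f$ and $B$. Write $\epsilon=\epsilon_f(B)$ and $A=4\Lambda=2^{m+2}$.

\begin{lemma}\label{lem:gap}
Every candidate that survives Step~\ref{s:elim} at level $j$ has gap at most $A\max\{\delta_j,\epsilon\}$.
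\begin{proof}
Let $e_j=\max\{\delta_j,\epsilon\}$. By Lemma~\ref{lem:interp}, all interpolation errors at level $j$ are at most $\Lambda e_j$. Suppose that $x_*$ is a candidate at the start of this level. Then $\mu_j\leq f_*+\Lambda e_j$, so every survivor $x$ has
\begin{align*}
f(x)\leq\mu_j+2\Lambda\delta_j+\Lambda e_j\leq f_*+Ae_j.
\end{align*}
If $\delta_j\geq\epsilon$, then also $\mu_j\geq f_*-\Lambda\delta_j$ and $If(x_*)\leq f_*+\Lambda\delta_j$, so $x_*$ survives.

By induction, the claim holds up to and including the first level with $\delta_j<\epsilon$, if there is one. The survivors of that level have gap at most $A\epsilon$, and all later candidates are among them.
\end{proof}
\end{lemma}

Lemma~\ref{lem:gap} alone allows a regret of order $B$ at each level. The next lemma lets us pay this amount only once. Let $u$ be the least nonnegative integer with $2^u\geq4nd^2$, and put
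\begin{align*}
s=nu,\qquad s'=\max\{s,m+2\},\qquad K=s'2^s.
\end{align*}

\begin{lemma}\label{lem:pack}
For each $i$ with $\delta_i\geq\epsilon$, let $\cW_i$ be the set of boxes of level $i$ that contain a point with gap in $(A\delta_i,2A\delta_i]$. Then
\begin{align*}
\sum_i\sum_{W\in\cW_i}|W|\leq K.
\end{align*}
\begin{proof}
Let $W\in\cW_i$, and choose $p\in\cP$ with $|\Delta-p|\leq\delta_i$ on $W$. Since $A\geq8$, we have $M=\max_Wp>7\delta_i$. Since $\Delta\geq0$, we have $p\geq-\delta_i$ on $W$. Hence $\max_W|p|=M$.

By Markov's inequality for polynomials, the derivative of $p$ along a side of $W$ of length $\ell$ is at most $2d^2M/\ell$ in absolute value on $W$. Let $W^*\subseteq W$ be a box of level $i+s$ that contains a maximizer of $p$ on $W$. Its sides are $2^{-u}$ times those of $W$. So $p$ varies on $W^*$ by at most $2nd^22^{-u}M\leq M/2$, and
\begin{align*}
\Delta\geq M/2-\delta_i>2\delta_i\quad\text{on }W^*.
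\end{align*}

Now let $V\in\cW_{i'}$ with $i'\geq i+s'$. It contains a point with gap at most $2A\delta_{i'}\leq2\delta_i$, so it is not contained in $W^*$. Its level is at least that of $W^*$. Hence $V$ and $W^*$ have disjoint interiors.

It follows that the boxes $W^*$ have pairwise disjoint interiors when $i$ ranges over one residue class modulo $s'$. Their total volume in each class is at most $1$. Since $|W|=2^s|W^*|$, the result follows.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:upper}
For every continuous $f$, every $B>0$ and every $T$, the algorithm satisfies
\begin{align*}
R_T(f)\leq m\osc f+2A(mK+1)B+2AT\epsilon_f(B).
\end{align*}
\begin{proof}
The queries with gap at most $2A\epsilon$ contribute at most $2AT\epsilon$. The queries of Step~\ref{s:fill} at level $0$ contribute at most $m\osc f$. Among the other queries, those of Step~\ref{s:min} contribute at most $A\sum_j\delta_j=2AB$, by Lemma~\ref{lem:gap}.

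Each remaining query $y$ was appended to the list of a box $Q$ of level $j\geq1$ and has $\Delta(y)>2A\epsilon$. It survived level $j-1$, so $\Delta(y)\leq A\delta_{j-1}=2A\delta_j$. Hence $\Delta(y)\in(A\delta_i,2A\delta_i]$ for a unique $i\geq j$, and $\delta_i>\epsilon$. Assign this query to a box $W\in\cQ_i$ with $y\in W\subseteq Q$. Then $W\in\cW_i$ and $\Delta(y)\leq2AB|W|$.

The queries assigned to one box $W$ lie in $W$ and were made in cells whose boxes contain $W$. These cells form a chain. By Step~\ref{s:split}, all these queries appear in the list of the deepest one, so there are at most $m$ of them. By Lemma~\ref{lem:pack}, the remaining queries contribute at most $2AmKB$.
\end{proof}
\end{theorem}

For $d=0$, the bound reads $\osc f+64B+16T\epsilon_f(B)$. An $L$-Lipschitz function has $E(f,Q)\leq L\sqrt n\,|Q|^{1/n}$. The choice $B=L\sqrt n\,T^{1-1/n}$ then gives $\epsilon_f(B)\leq B/T$ and $r_T\leq81L\sqrt n\,T^{-1/n}$, which is the rate of \cite{gg22}.

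For any $d$, put $C_0=2m+2A(mK+1)$. Then
\begin{align}
R_T(f)\leq C_0\big(B+T\epsilon_f(B)\big)\quad\text{whenever }|f|\leq1\text{ and }B\geq1.\label{eq:base}
\end{align}

\begin{lemma}\label{lem:any}
If $|f|\leq1$, the restarted algorithm satisfies, for every $T$,
\begin{align*}
R_T(f)\leq66C_0\Phi,\qquad\text{where }\Phi=B_T+\max_{t\leq T}t\,\epsilon_f(B_t).
\end{align*}
\begin{proof}
Let the runs up to time $T$ occupy the intervals $(t_{i-1},t_i]$ for $i=1,\ldots,N$, with $t_0=0$ and $t_N=T$. Let $b_i$ be their budgets and $\rho_i$ their regrets. Then $b_{i+1}=2D_{t_i}>2b_i$.

Let $\tau$ be the largest power of two strictly below $t_i$, or $\tau=1$ if $t_i=1$. At time $\tau$, run $i$ was either started or allowed to continue, so $b_i\geq B_\tau$. Hence $t_i\epsilon_f(b_i)\leq2\tau\epsilon_f(B_\tau)\leq2\Phi$, and \eqref{eq:base} gives
\begin{align}
\rho_i\leq C_0(b_i+2\Phi).\label{eq:run}
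\end{align}
For $i<N$, run $i$ has length at least $t_i/2$, so one of its queries has gap at most $2\rho_i/t_i$. Therefore
\begin{align}
R_{t_i}\leq\hat R_{t_i}+2\rho_i\leq12C_0b_{i+1}+2\rho_i.\label{eq:seen}
\end{align}

Let $k$ be the last run with $b_k\leq\Phi$, or $k=0$ if there is none. Then $R_{t_k}\leq21C_0\Phi$. For $k\geq2$, this follows from \eqref{eq:seen} with $i=k-1$ and \eqref{eq:run} with $i=k-1,k$. For $k\leq1$, \eqref{eq:run} is enough.

By \eqref{eq:run}, the later runs contribute at most $3C_0\sum_ib_i\leq6C_0b_N$. Since $\hat R_t\leq R_T$ for $t\leq T$, we have $b_N\leq2\Phi+R_T/(12C_0)$. Altogether $R_T\leq33C_0\Phi+R_T/2$, which proves the claim.
\end{proof}
\end{lemma}

We can now prove the main result. For a budget sequence $(B_t)$ and a modulus $\omega$, let
\begin{align*}
\Phi_T(\omega)=B_T+\max_{t\leq T}t\,\epsilon_\omega(B_t).
\end{align*}

\begin{theorem}\label{thm:main}
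Fix $\kappa\in(0,1]$.
\begin{itemize}
\item[(i)] For every budget sequence, the restarted algorithm satisfies $R_T(\cF)\leq66C_0\Phi_T(\omega)$ for all $T$ and all $\kappa$-classes $\cF$, where $\omega$ is the modulus of $\cF$.
\item[(ii)] Let $\cA$ be any algorithm, possibly randomized, with regret $R^{\cA}$. There is a budget sequence such that, for all $T$ and all $\kappa$-classes $\cF$,
\begin{align*}
\Phi_T(\omega)\leq1+\frac{10}{\kappa}R^{\cA}_T(\cF).
\end{align*}
\end{itemize}
With this sequence, the restarted algorithm therefore has regret at most $66C_0\big(1+10\kappa^{-1}R^{\cA}_T(\cF)\big)$ on every $\kappa$-class and at every horizon.
\begin{proof}
Part (i) follows from Lemma~\ref{lem:any} and $\epsilon_f\leq\epsilon_\omega$. For part (ii), let
\begin{align*}
b_t=\sup_{0\leq a\leq\kappa}R^{\cA}_t(g_a),\qquad B_t=1+8b_t/\kappa.
\end{align*}
This sequence is nondecreasing and does not depend on $\cF$. By property (b), $B_T\leq1+8\kappa^{-1}R^{\cA}_T(\cF)$.

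Let $t\leq T$ and suppose that $\omega_j>B_t2^{-j}$. Then $j\geq1$, because $\omega_0\leq1\leq B_t$. Put $a=\kappa\omega_j$, so that $a>8b_t2^{-j}$, and run $\cA$ on $g_a$.

Each query in $\{x(1)\geq1/2\}$ has gap at least $a/2$. So the expected number of such queries up to time $t$ is at most $2b_t/a<2^{j-2}$. This half of $\Omega$ consists of $2^{j-1}$ boxes of level $j$. Hence the interior of one of them, $Q$, receives none of the first $t$ queries with probability at least $1/2$.

Let $f\in\cF$ be given by property (c) for $Q$ and $a$. On the event above, the run on $f$ with the same seed makes the same first $t$ queries, and each has gap at least $a$. Thus
\begin{align*}
R^{\cA}_T(\cF)\geq R^{\cA}_t(f)\geq\kappa t\omega_j/2.
\end{align*}
Taking the supremum over such $j$ gives $t\,\epsilon_\omega(B_t)\leq2\kappa^{-1}R^{\cA}_T(\cF)$. Adding the bound on $B_T$ proves (ii).
\end{proof}
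\end{theorem}

Thus the regret of an algorithm on linear functions determines the best it can do on every class. We record two consequences.

\begin{corollary}\label{cor:known}
Let $\cF$ be a $\kappa$-class and $V_T=\sup_j\omega_j\min\{2^j,T\}$. With constants that depend only on $n$, $d$ and $\kappa$,
\begin{align*}
1+\inf_{\cA}R^{\cA}_T(\cF)=\Theta(1+V_T).
\end{align*}
For a ball of smoothness $\beta$ and radius $L$, the order of $V_T$ is $\min\{T,LT^{1-\beta/n}\}$ if $\beta<n$, and $\min\{T,L^{n/\beta}\}$ if $\beta\geq n$.
\begin{proof}
The budget $B=1+V_T$ has $\epsilon_\omega(B)\leq V_T/T$, so \eqref{eq:base} gives the upper bound. For every $B$, the inequality $\omega_j\leq\max\{B2^{-j},\epsilon_\omega(B)\}$ gives $V_T\leq B+T\epsilon_\omega(B)$. Hence $V_T\leq\Phi_T(\omega)$, and Theorem~\ref{thm:main}(ii) gives the lower bound. The last claim follows from \eqref{eq:ball}.
\end{proof}
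\end{corollary}

In particular, the regret is bounded at $\beta=n$ for H\"older and Sobolev balls in every dimension. The univariate Lipschitz case and the Mat\'ern case are due to \cite{ozaki} and \cite{liu}, with other algorithms.

\begin{corollary}\label{cor:front}
Let $d=n$ and $0\leq\theta\leq1$. On every ball of smoothness $\beta<n$, the restarted algorithm with $B_t=t^\theta$ has regret
\begin{align*}
O\big(T^{\theta}+T^{1-\frac{\theta\beta}{n-\beta}}\big).
\end{align*}
Conversely, an algorithm whose regret on $\{g_a:0\leq a\leq1\}$ is $O(T^\theta)$ has regret $\Omega(T^{1-\theta\beta/(n-\beta)})$ on every such ball.
\begin{proof}
By \eqref{eq:ball}, $\omega_j>B2^{-j}$ holds exactly when $2^{-j}<\min\{1/B,(CL/B)^{n/(n-\beta)}\}$. Evaluating $\omega_j$ at the least such $j$ gives, for $B\geq1$,
\begin{align*}
\epsilon_\omega(B)=\Theta\Big(\min\big\{1,(L^n/B^\beta)^{\frac1{n-\beta}}\big\}\Big).
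\end{align*}
Both claims now follow from Theorem~\ref{thm:main}. For the converse, the sequence built in its proof has $B_T=O(T^\theta)$, and that proof gives $R^{\cA}_T(\cF)\geq\kappa T\epsilon_\omega(B_T)/2$.
\end{proof}
\end{corollary}

For example, consider the algorithms that are minimax optimal at a smoothness $\beta'\leq n$. At any smoothness $\beta<\beta'$, the best average regret among them has exact order
\begin{align*}
T^{-\frac\beta n\cdot\frac{n-\beta'}{n-\beta}},
\end{align*}
and one algorithm attains it for all $\beta$.

The hard functions above depend on $T$. The next theorem shows that the exponents do not improve if the function is fixed first and the constants may depend on it.

\begin{theorem}\label{thm:fixed}
Let $0<\beta<n$, $0<\theta<1$ and $0<\gamma<1-\theta\beta/(n-\beta)$. For every algorithm, either some $f\in C^\infty$ has $R_T(f)\geq T^\theta$ for infinitely many $T$, or some $f\in C^\beta$ has $R_T(f)\geq T^\gamma$ for infinitely many $T$.
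\begin{proof}
Choose $\alpha$ with $\theta\beta/(n-\beta)<\alpha<1-\gamma$. Then $(\alpha+\theta)/n<\alpha/\beta$, and we choose $\lambda$ strictly between these two numbers. For a cube $U$, let $0\leq\varphi_U\leq1$ be a rescaled smooth bump that is supported inside $U$ and equals $1$ on the concentric cube of half the side.

We construct smooth functions $f_k$ and nested cubes $U_k$ such that $f_k$ is minimal on all of $U_k$. Start with $f_1=0$ and $U_1=\Omega$. Given $f_k$, take disjoint cubes $U,V\subset U_k$ and a large $T=T_k\geq k$. Put $a=T^{-\alpha}$ and $g=f_k-a\varphi_U$. The gap of $g$ equals $a$ on $V$.

\emph{Case 1: $R_T(g)\geq2T^\theta$.} Put $f_{k+1}=g$.

\emph{Case 2: $R_T(g)<2T^\theta$.} On $g$, the expected number of queries in $V$ up to time $T$ is below $2T^{\alpha+\theta}$. The cube $V$ contains of order $T^{\lambda n}$ disjoint cubes of side $T^{-\lambda}$. For large $T$, one of them, $W$, is missed with probability at least $1/2$. Put $f_{k+1}=g-2a\varphi_W$. Its minimum is $\min g-a$, so $R_T(f_{k+1})\geq aT/2\geq2T^\gamma$ for large $T$.

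As $T\to\infty$, $a\varphi_U$ tends to zero in every $C^l$ norm, and $\norm{a\varphi_W}_{C^\beta}=O(T^{\lambda\beta-\alpha})$ tends to zero. So we can choose $T_k$, before the case is known, such that $f_{k+1}-f_k$ has norm at most $2^{-k}$ in $C^\beta$, and in Case~1 also in $C^k$. In particular, $-1\leq f_{k+1}\leq0$.

The function $f_{k+1}$ is minimal on a cube inside $U_k$. Among $T_k^2$ disjoint subcubes of that cube, choose $U_{k+1}$ so that the first $T_k$ queries on $f_{k+1}$ hit it with probability at most $1/T_k$.

The limit $f=\lim f_k$ belongs to $C^\beta$. It satisfies $f\leq f_{k+1}$, with equality outside $U_{k+1}$. When the first $T_k$ queries on $f_{k+1}$ miss $U_{k+1}$, the run on $f$ makes the same queries, and their gaps are at least as large. Hence
\begin{align*}
R_{T_k}(f)\geq R_{T_k}(f_{k+1})-1.
\end{align*}
If Case~2 occurs infinitely often, the second alternative holds. Otherwise $f\in C^\infty$ and the first one holds.
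\end{proof}
\end{theorem}

\section{Simple Regret analysis of DIRECT}

DIRECT \cite{direct} keeps a partition of $\Omega$ into rectangles, starting from $\Omega$ itself. Each rectangle $H$ has an evaluated center with value $v_H$, and a size $\sigma_H$ equal to half its diagonal. Fix $\eta\in[0,1]$; the usual choice is $10^{-4}$. A rectangle $H$ is potentially optimal if, for some $\lambda>0$,
\begin{align}
v_H-\lambda\sigma_H\leq\min_{H'}(v_{H'}-\lambda\sigma_{H'})
\quad\text{and}\quad
v_H-\lambda\sigma_H\leq v_{\min}-\eta|v_{\min}|,\label{eq:po}
\end{align}
where $v_{\min}$ is the least value seen.

Each iteration finds the potentially optimal rectangles and divides them. To divide a rectangle with center $c$ and longest side length $\ell$, DIRECT evaluates $c\pm(\ell/3)e_i$ for each direction $e_i$ of a longest side. It then trisects along these directions, best value first, each time cutting the middle piece.

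When potentially optimal rectangles have the same size and value, we assume that only one of them is divided \cite{direct25}. Our lower bound involves no ties, so it also holds for the version that divides them all.

\begin{theorem}\label{thm:direct}
The worst-case simple regret of DIRECT after $T$ evaluations, over all $L$-Lipschitz functions, is $\Theta(LT^{-\frac1{2n}})$, with constants that depend only on $n$.
\begin{proof}
Say that a rectangle has generation $q$ if its longest side is $3^{-q}$. Its sides are then $3^{-q}$ or $3^{-q-1}$. Each generation has $n$ possible sizes, and later generations have smaller sizes. A division gives the middle piece generation $q+1$ and the other pieces generation $q$ or $q+1$.

Let $q_i$ be the least generation present at the start of iteration $i$. This sequence is nondecreasing. Taking $\lambda$ large in \eqref{eq:po} shows that every iteration divides a largest rectangle.

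\emph{Upper bound.} Iteration $i$ divides at most $ni$ rectangles, each with at most $2n$ evaluations. Hence $k$ iterations use at most $1+2n^2k^2$ evaluations. At most $3^h$ rectangles of volume $3^{-h}$ are ever formed, so at most $3^{n(q+1)}$ ever have generation at most $q$. The first $k$ iterations divide $k$ distinct rectangles of generation at most $q_{k+1}$, so $3^{n(q_{k+1}+1)}\geq k$. The center of the rectangle that contains $x_*$ then has gap at most $L\sqrt n\,3^{-q_{k+1}}=O(Lk^{-1/n})$. Taking $k$ of order $\sqrt T$ proves the upper bound.

\emph{Lower bound.} We first prescribe the values seen during $k$ iterations. Let $\xi>0$ be smaller than every size of generation at most $k$, and smaller than every positive difference of two such sizes. Put $M=1+\sqrt n/\xi$.

Some centers will be marked, together with their rectangles. The marked centers receive the values $M,M^2,\ldots$ in order. All other centers receive $M^{k+1},M^{k+2},\ldots$ in order. In iteration $i$, if every marked rectangle starts with generation above $q_i$, we mark one of the new centers created by dividing the largest rectangle. Otherwise we mark nothing.

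We claim that the generations of the marked rectangles decrease strictly in the order of marking, and that each iteration divides all of them. Suppose that the ordering holds at the start of iteration $i$. Let $H$ be marked, and take $\lambda=v_H/\xi$. We check \eqref{eq:po}.
\begin{itemize}
\item If $v_{H'}<v_H$, then $H'$ was marked earlier, so $\sigma_H\geq\sigma_{H'}+\xi$. Hence $v_H-\lambda\sigma_H\leq-\lambda\sigma_{H'}\leq v_{H'}-\lambda\sigma_{H'}$.
\item If $v_{H'}>v_H$, then $v_{H'}-\lambda\sigma_{H'}\geq Mv_H-\lambda\sqrt n=v_H$.
\item Finally, $v_H-\lambda\sigma_H\leq0\leq(1-\eta)v_{\min}$.
\end{itemize}
So each marked rectangle is divided and gains one generation. If a new mark is made, it has generation at most $q_i+1$, while the older ones now have generation at least $q_i+2$. This proves the claim.

Since all values are distinct, each iteration divides at most one rectangle of each size. For any $q<q_{k+1}$, the divided rectangles of generation $q$ cover $\Omega$. There are at most $nk$ of them, each of volume at most $3^{-nq}$. Therefore
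\begin{align}
3^{n(q_{k+1}-1)}\leq nk.\label{eq:gen}
\end{align}
In particular, $q_i$ changes only $O(\log k)$ times.

If iteration $i$ makes no mark and $q_{i+1}=q_i$, then iteration $i+1$ makes one. So for large $k$, the first $\lfloor k/2\rfloor$ iterations make at least $k/8$ marks. The remaining iterations then use at least $k^2/16$ evaluations. Hence some $k=O(\sqrt T)$ accounts for the first $T$ evaluations.

By \eqref{eq:gen}, after $k$ iterations some rectangle has all its sides at least $(nk)^{-1/n}/9$. Its center is its only evaluated point. It therefore contains an open ball with no evaluated point, with center $z$ and radius $\rho=(nk)^{-1/n}/36$. Let $\tilde f$ be any Lipschitz function that takes the finitely many prescribed values, and put
\begin{align*}
f(x)=\delta\tilde f(x)-\frac L2\,(\rho-\norm{x-z})_+.
\end{align*}
For small $\delta>0$, the function $f$ is $L$-Lipschitz and $f(z)\leq-L\rho/4$. The decisions of DIRECT do not change when all values are multiplied by $\delta$, so its first $k$ iterations on $f$ are those constructed above. All values it sees there are positive. Its simple regret is thus at least $L\rho/4=\Omega(LT^{-1/(2n)})$.
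\end{proof}
\end{theorem}

For $n\geq2$, even the best query of DIRECT therefore converges more slowly in the worst case than the average query in Theorem~\ref{thm:lip}.

\end{document}
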